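# Fixed-Alphabet Index Coding With Erroneous Side Information: Nonlinear Codes Can Far Outperform Linear Codes on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding with side information errors, each of $n$ receivers must recover its packet although up to $\delta_s$ of its side information symbols are wrong. We show that linear codes can lose an unbounded factor on random instances of this problem. Fix the alphabet and $0<\alpha<1/2$, let $\ln^9n\le\delta_s\le n^{1/2-\alpha}$, and let the side information graph be the undirected random graph $G(n,p)$. For $p=1/2$, with high probability there is a nonlinear code of length $O(n\ln\ln n/\ln n)$, whereas every scalar or vector linear code over the same alphabet has length $\Omega(n/\ln\ln n)$. For $n^{-o(1)}\le p\le(\ln n)^{-C}$, with $C$ depending on the alphabet, the optimal codelength is $o(n)$ and the optimal linear codelength is $(1-o(1))n$. The nonlinear codes compress clique parities lossily and tolerate a number of errors proportional to the square root of the number of cliques per receiver. We also prove that this square root is optimal, among all codes over a fixed alphabet, on bounded-degree random unions of clique partitions.

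## I. Introduction

Index coding, introduced by Birk and Kol [1], asks how short a broadcast can be when each receiver already holds some of the packets wanted by the others. Bar-Yossef *et al.* identified the optimal linear codelength with the minrank of the side information graph [2]. Lubetzky and Stav found graphs on which nonlinear codes are much shorter [3], and Blasiak *et al.* obtained a polynomial gap against linear codes over all fields [4]. These instances are designed for the purpose. The case of a random graph was raised in [3]. For constant edge density and a fixed field, Golovnev *et al.* proved that the optimal linear codelength is $\Theta(n/\ln n)$, the order given by a clique cover [5].

Kim and No introduced index codes with side information errors (ICSIE), where each receiver has up to $\delta_s$ wrong symbols in unknown positions [6]. They characterized the optimal linear codelength by a generalized minrank, and later extended their validity criterion to nonlinear codes [7]. Ghosh and Natarajan studied linear codes for a related model [8]. On a clique, the problem is tied to classical error correcting codes [6], for which nonlinearity sometimes improves the leading constant of the redundancy [9]. These works leave open what errors cost on a typical graph, and whether the linear optimum of [6] is close to the true optimum there.

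In this paper, we show that the two optima can be far apart. Over a fixed alphabet, on almost every undirected graph, a nonlinear code tolerates $n^{1/2-\alpha}$ errors while staying within a factor $O(\ln\ln n)$ of the error-free clique cover length. Linear codes lose a factor $\Omega(\ln n/\ln\ln n)$ already at $\ln^9n$ errors. On somewhat sparser random graphs, linear codes are asymptotically no better than uncoded transmission, although the optimal codelength is $o(n)$. To our knowledge, no unbounded gap between linear and nonlinear index codes on Erdős–Rényi graphs was previously known, with or without errors.

Several ideas come from earlier work. The construction applies the covering argument for random access codes [10] to clique parities. The linear bound, like that of [5], counts short descriptions of a code. Their count pays about $\ln n$ for each nonzero position, which limits it to order $n/\ln n$ at constant density. We avoid this cost by recovering a set from its union with a random set, a device from [11], [12], with a distribution adapted to the code. Counting supports after deleting dense parts is related to [13]. The converse for general codes combines star–edge entropy counting [14], [15] with pinning [16] and independent copies, as used in [17], [18].

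Section II formulates the problem and states the results. Section III constructs the nonlinear codes, and Section IV proves the bound for linear codes. Section V shows that the square-root tolerance is optimal in a bounded-degree model, and Section VI concludes.

## II. Problem Formulation and Main Results

### A. Notations

Write $Z[n]=\{1,\ldots,n\}$. For a vector $x$, let $x_S$ be its restriction to $S$ and ${\rm wt}(x)$ its Hamming weight. Entropies are in nats, and "whp" means with probability tending to one as $n\to\infty$. In $G(n,p)$, each undirected edge is present independently with probability $p$.

For a space of vectors $W$, let
$$W(S)=\{w\in W:{\rm supp}\,w\subseteq S\},\qquad W|_S=\{w_S:w\in W\}.$$
The support of a space is the union of the supports of its vectors.

### B. Problem Formulation

A sender holds $x\in\mathbb F_q^n$. Receiver $i$ wants $x_i$. It holds a vector $\hat x_{\mathcal X_i}$ that differs from $x_{\mathcal X_i}$ in at most $\delta_s$ positions, where $\mathcal X_i\not\ni i$ is its set of out-neighbors in the side information graph $\mathcal G$. An undirected edge stands for two opposite arcs.

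**Definition 1.** A $(\delta_s,\mathcal G)$-ICSIE is a function $E$ on $\mathbb F_q^n$ such that each receiver $i$ can always determine $x_i$ from $E(x)$ and $\hat x_{\mathcal X_i}$. Its codelength is $\log_q|E(\mathbb F_q^n)|$. The least codelength is denoted by $N^q(\delta_s,\mathcal G)$.

Write $q=q_0^L$ with $q_0$ prime, and let $N^q_{\rm lin}(\delta_s,\mathcal G)$ be the least codelength of an $\mathbb F_{q_0}$-linear code. This class contains the scalar linear codes of [6] and all vector linear codes with packets of the same size.

Two Hamming balls of radius $\delta_s$ meet exactly when their centers are within distance $2\delta_s$. Hence, as in [7, Theorem 1], $E$ is valid if and only if
$$E(x)=E(x'),\ x_i\ne x_i'\quad\Longrightarrow\quad{\rm wt}(x_{\mathcal X_i}-x'_{\mathcal X_i})>2\delta_s.\tag{1}$$

### C. Main Results

**Theorem 1.** Fix $q=q_0^L$ and $0<\alpha<1/2$. Let $\mathcal G=G(n,p)$, where $p\le1/2$ and $\kappa=\ln n/\ln(1/p)\to\infty$. The following hold whp.

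1. If $\delta_s\le n^{1/2-\alpha}$, then $N^q(\delta_s,\mathcal G)=O(n\ln\kappa/\kappa)$.
2. If $\delta_s\ge\ln^9n$, then
$$N^q_{\rm lin}(\delta_s,\mathcal G)\ge(1-o(1))\min\Big\{1,\frac{\ln(1/p)}{80L^2\ln\ln n}\Big\}\,n.$$

**Remark 1.** Suppose that both conditions on $\delta_s$ hold. For $p=1/2$, the ratio of the two optima is $\Omega(\ln n/(\ln\ln n)^2)$. For $n^{-o(1)}\le p\le(\ln n)^{-80L^2}$,
$$N^q(\delta_s,\mathcal G)=o(n),\qquad N^q_{\rm lin}(\delta_s,\mathcal G)=(1-o(1))n.$$

With slowly growing packets, nonlinear codes even attain the leading constant of the error-free clique cover.

**Theorem 2.** Let $\mathcal G=G(n,1/2)$ and $\delta_s\le\sqrt n/\ln^4n$. If $\ln q/\ln\ln n\to\infty$ and $\ln q\le\sqrt n$, then whp
$$N^q(\delta_s,\mathcal G)\le(1+o(1))\frac n{2\log_2n}.$$

The last result shows that the square root is a real limit in bounded degree.

**Theorem 3.** Fix $q$, $\delta_s$, $k\ge2$, and $D\ge1$. For $k\mid n$, let $\mathcal G$ be the union of $D$ independent uniformly random partitions of $Z[n]$ into cliques of size $k$. There is an absolute constant $C$ such that the following hold whp.

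1. If $D\ge C\ln(kq)$ and $\delta_s\le\sqrt{D\ln q}$, then $N^q(\delta_s,\mathcal G)\le Cn\ln k/k$.
2. In all cases, $N^q(\delta_s,\mathcal G)\ge\big(1-2qe^{-2\delta_s^2/(k^3D)}\big)n$.

In particular, at $\delta_s\ge k^2\sqrt{D\ln q}$, no code in this model saves more than $2q^{1-2k}n$ transmissions.

## III. Encoding and Decoding of Nonlinear $(\delta_s,\mathcal G)$-ICSIE

A clique cover code sends one parity per clique. We use $D$ times as many cliques and send only a slightly biased guess of each parity. A bias $\beta$ costs about $\beta^2/2$ nats per clique and gives each receiver a margin of about $\beta D$ votes. Thus a bias of order $D^{-1/2}$ gives a margin of order $\sqrt D$ at a total cost that does not grow with $D$.

**Definition 2.** A $(k,D,\Delta)$-cover of $\mathcal G$ is a list of $M=nD/k$ nonempty cliques such that each vertex lies in exactly $D$ of them and each pair of vertices lies in at most $\Delta$. Singletons are allowed, and $k$ is the average clique size.

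### A. Encoding Procedure

Fix such a cover and a number $u\ge3$. A *seed* consists of a sign $\sigma_K\in\{\pm1\}$ for each listed clique $K$ and a function $g_{K,i}:\mathbb F_q\to\{\pm1\}$ for each $i\in K$. The score of a symbol $a$ at receiver $i$ is
$$\Phi_i(a)=\sum_{K\ni i}\sigma_K\,g_{K,i}(a)\prod_{j\in K\setminus\{i\}}g_{K,j}(x_j).\tag{2}$$
Receiver $i$ is *safe* if $\Phi_i(x_i)-\Phi_i(a)>4\delta_s\Delta$ for all $a\ne x_i$. A seed *suits* $x$ if at most $8e^{-u}n$ receivers are unsafe.

The code is given by a fixed list of seeds that contains a suitable seed for every $x$. The sender transmits the index of such a seed, the set of unsafe receivers, and their packets.

### B. Decoding Procedure

> **Algorithm 1: Decoding at receiver $i$**
>
> **Step 1)** If $i$ is listed as unsafe, output the transmitted packet.
>
> **Step 2)** Otherwise, evaluate (2) with $\hat x_j$ in place of $x_j$ and output the symbol of largest score.

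The errors alter at most $\delta_s\Delta$ terms of (2), so each score changes by at most $2\delta_s\Delta$. The output is therefore always correct.

### C. Codelength

**Theorem 4.** Suppose that $\mathcal G$ has a $(k,D,\Delta)$-cover, that $u\ge3$, and that
$$\beta:=\frac{\sqrt{2Du}+\sqrt{2D(u+\ln q)}+4\delta_s\Delta}{D}\le\frac12.$$
Then
$$N^q(\delta_s,\mathcal G)\ln q\le(1+\beta^2)\frac{\beta^2Dn}{2k}+8e^{-u}(u+\ln q)n+\ln(14n\ln q).\tag{3}$$
In particular, if $\beta\le1/2$ for $u=3+\ln k$, then, with an absolute implied constant,
$$N^q(\delta_s,\mathcal G)=O\left(\frac nk\Big(1+\frac{\ln k+\delta_s^2\Delta^2/D}{\ln q}\Big)\right).\tag{4}$$

*Proof:* Fix $x$ and draw a biased seed as follows. Choose the functions $g_{K,i}$ uniformly and independently, and set
$$\sigma_K=\zeta_K\prod_{j\in K}g_{K,j}(x_j),$$
where the $\zeta_K$ are independent signs of mean $\beta$.

Then $\Phi_i(x_i)=\sum_{K\ni i}\zeta_K$. For $a\ne x_i$, the score $\Phi_i(a)$ is a sum of $D$ independent uniform signs. Hoeffding's inequality gives
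$$\Pr\big[\Phi_i(x_i)\le\beta D-\sqrt{2Du}\big]\le e^{-u},\qquad\Pr\big[\Phi_i(a)\ge\sqrt{2D(u+\ln q)}\big]\le e^{-u}/q.$$
Each receiver is therefore unsafe with probability at most $2e^{-u}$. By Markov's inequality, the biased seed suits $x$ with probability at least $3/4$.

The likelihood ratio of the biased seed to a uniform seed is $\prod_K(1+\beta\zeta_K)$. Put
$$\iota=\mathbb E\ln(1+\beta\zeta_K)=\sum_{r\ge1}\frac{\beta^{2r}}{2r(2r-1)}\le(1+\beta^2)\frac{\beta^2}2.$$
A binomial median is at most the mean plus one, and $(1+\beta)/(1-\beta)\le3$. So the likelihood ratio is at most $3e^{M\iota}$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and hence a uniform seed suits $x$ with probability at least $e^{-M\iota}/12$.

Draw $\lfloor12e^{M\iota}n\ln q\rfloor+1\le14e^{M\iota}n\ln q$ independent uniform seeds. A given $x$ has no suitable seed with probability less than $q^{-n}$, so some list serves every $x$.

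With $\eta=8e^{-u}$, the unsafe set and its packets have at most $(eq/\eta)^{\eta n}\le e^{\eta(u+\ln q)n}$ possibilities. This proves (3). For (4), substitute $u=3+\ln k$ and use $\ln n\le(n/k)(1+\ln k)$. ∎

*Proof of Theorem 1, part 1):* Since $p=n^{-o(1)}$, a Chernoff bound and a union bound show that whp every set $U$ with $|U|\ge\sqrt n$ spans at least $p|U|^2/4$ edges. Put
$$D=\lceil n^{1-2\alpha}\rceil,\qquad k_0=\Big\lfloor\frac{\alpha\ln n}{2\ln(4/p)}\Big\rfloor=\Theta(\kappa).$$
We build $D$ partitions into cliques of size at most $k_0$ without using any edge twice.

At any time, each vertex has at most $Dk_0$ used edges. Hence every $U$ with $|U|\ge n^{1-\alpha}$ contains a vertex with at least $p|U|/2-Dk_0\ge p|U|/4$ unused edges into $U$. Since $(n/k_0)(p/4)^{k_0}\ge n^{1-\alpha}$, passing repeatedly to such neighborhoods finds a $k_0$-clique of unused edges in any set of at least $n/k_0$ vertices.

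To form one partition, extract such cliques until fewer than $n/k_0$ vertices remain, and make the rest singletons. The $D$ partitions form a $(k,D,1)$-cover with $k_0/2\le k\le k_0$. As $\delta_s^2\le D$ and $\beta\to0$, (4) applies. ∎

*Proof of Theorem 2:* Sudakov and Vu proved that whp, for every graph $\mathcal H$ of maximum degree less than $n/(4\ln^5n)$, the chromatic number of $G(n,1/2)\cup\mathcal H$ is at most $(1+o(1))n/(2\log_2n)$ [19, Theorem 2.6]. Apply this to the complement of $\mathcal G$, with $\mathcal H$ the graph of edges already used.

Whp all cliques of $\mathcal G$ have size at most $3\ln n$. We can therefore choose $D=\lfloor n/\ln^7n\rfloor$ edge-disjoint clique partitions, which form a $(k,D,1)$-cover with $(2-o(1))\log_2n\le k\le3\ln n$. For $u=2\ln k$, we have $\beta\to0$ and $\beta^2D/2=(1+o(1))\ln q$. The last two terms of (3) are $o(n\ln q/k)$. ∎

*Proof of Theorem 3, part 1):* The expected number of pairs that share three cliques is $O(1/n)$. So whp the given cliques form a $(k,D,2)$-cover. For large $C$, the assumptions give $\beta\le1/2$ at $u=3+\ln k$, and (4) applies. ∎

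## IV. Properties and Bounds for Codelength of Linear $(\delta_s,\mathcal G)$-ICSIE

In this section, $\mathbb F$ is a fixed finite field, $n$ is large, and
$$\ell=\lceil\ln^2n\rceil,\qquad1/\ln n\le\rho\le1,\qquad\xi=\ell^{-18\rho}.$$
We show that a short linear code forces many side information sets to contain a member of a small, cheaply described list of large sets. A random graph is unlikely to have this property.

### A. Two Properties of Subspaces

Call a set $S$ *$W$-cyclic* if $S={\rm supp}\,W(S)$. The empty set is cyclic, and unions of cyclic sets are cyclic.

**Lemma 1.** Let $W\subseteq\mathbb F^n$ be a subspace with $\dim W(S)\le\rho|S|$ for all $S$. Choose a $W$-cyclic set $R$ with probability proportional to $\xi^{|R|}$. Then $\mathbb E|R|\le2n/\ell^3$.

*Proof:* Fix a size $f\ge n/\ell^3$ attained by some cyclic set. Let $a_i$ be the fraction of the cyclic sets of size $f$ that contain $i$. Choose an information set $B$ of $W$ greedily, in increasing order of $a_i$.

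Every final segment $S$ of this order satisfies $|B\cap S|=\dim W(S)\le\rho|S|$. Integrating over the level sets of $(a_i)$ gives $\sum_{i\in B}a_i\le\rho f$. So at least half of the cyclic sets $S$ of size $f$ satisfy $|B\cap S|\le2\rho f$.

For such an $S$, the vectors of $W$ that vanish on $B\setminus S$ form a space of dimension $|B\cap S|$. Requiring at most $2\rho f$ further coordinates to vanish cuts this space down to $W(S)$. Thus $S={\rm supp}\,W(S)$ is determined by two sets of size at most $2\rho f$.

There are at most $\ell^{4y}(1+\ell^{-4})^n$ subsets of $Z[n]$ of size at most $y$. The number of cyclic sets of size $f$ is therefore at most
$$2\ell^{16\rho f}e^{2n/\ell^4}\le\ell^{17\rho f}.$$
The empty set has weight one, so $\Pr[|R|\ge n/\ell^3]\le\sum_{f\ge n/\ell^3}\ell^{-\rho f}\le1/n$. The lemma follows. ∎

For a subspace $V\subseteq\mathbb F^n$ and sets $X\subseteq Q$, define
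$$\lambda(X)=\dim V(Q)-\dim V(X)-\dim V(Q\setminus X).$$
This function is submodular, because $X\mapsto\dim V(X)$ is supermodular.

**Definition 3.** Let $T\subseteq Q$. A *key* for $T$ in $Q$ is a pair $(I,J)$ such that $T$ is the unique smallest minimizer of $\lambda(X)$ over $I\subseteq X\subseteq Q\setminus J$. A nonempty set $P\subseteq T$ is *replaceable* if
$$V(T)|_P=V\big((Q\setminus T)\cup P\big)\big|_P.$$

Given $V$ and $Q$, a key determines $T$.

**Lemma 2.** For every $T\subseteq Q$, there are, for some $h\ge0$, a family of $h$ pairwise disjoint replaceable sets and a key with $|I|+|J|\le3\lambda(T)+h$.

*Proof:* Take a systematic generator matrix of $V(Q)$, with information set $B$ and nonidentity part $A$ indexed by $B\times B'$, where $B'=Q\setminus B$. Rank–nullity gives
$$\lambda(X)={\rm rk}\,A[B\cap X,\,B'\setminus X]+{\rm rk}\,A[B\setminus X,\,B'\cap X].$$
For $X=T$, choose a largest nonsingular submatrix in each of these two blocks. Their indices form sets $I_0\subseteq T$ and $J\subseteq Q\setminus T$, each of size $\lambda(T)$. Every $X$ with $I_0\subseteq X\subseteq Q\setminus J$ then has $\lambda(X)\ge\lambda(T)$. By submodularity, the family $\mathcal F$ of such sets attaining equality is closed under union and intersection.

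Choose an inclusion-minimal $K\subseteq T$ such that $T$ is the smallest member of $\mathcal F$ containing $K$. Then $(I_0\cup K,J)$ is a key of total size at most $2\lambda(T)+|K|$. It remains to find at least $|K|-\lambda(T)$ disjoint replaceable sets. We may assume $K\ne\emptyset$.

For $a\in K$, let $T_a\subsetneq T$ be the smallest member of $\mathcal F$ containing $K\setminus\{a\}$, and put $P_a=T\setminus T_a$. For $a\ne a'$, the member $T_a\cup T_{a'}$ contains $K$ and so equals $T$. Hence the $P_a$ are disjoint. Their union $Y$ satisfies $T\setminus Y=\bigcap_aT_a\in\mathcal F$.

Write $\mathsf A_P=V(T)|_P$ and $\mathsf B_P=V((Q\setminus T)\cup P)|_P$. The equality $\lambda(T\setminus P)=\lambda(T)$ says that $\dim\mathsf A_P=\dim\mathsf B_P$. It holds for $P=Y$ and for each $P=P_a$. We also have
$$\mathsf A_Y\subseteq\bigoplus_a\mathsf A_{P_a},\qquad\bigoplus_a\mathsf B_{P_a}\subseteq\mathsf B_Y,$$
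so both inclusions are equalities.

The space $\mathsf A_Y+\mathsf B_Y$ lies in $V(Q)|_Y$, whose dimension is at most $\dim\mathsf A_Y+\lambda(T)$. Therefore
$$\sum_a\big(\dim(\mathsf A_{P_a}+\mathsf B_{P_a})-\dim\mathsf A_{P_a}\big)\le\lambda(T).$$
Thus $\mathsf A_{P_a}=\mathsf B_{P_a}$ for all but at most $\lambda(T)$ indices $a$. ∎

### B. Lower Bound for the Optimal Linear Codelength

**Theorem 5.** Fix $0<\varepsilon<1$. Let $\mathcal G$ be a random directed graph on $Z[n]$ in which, for every $r$, any $r$ prescribed arcs are all present with probability at most $\theta^r$, where $\theta\le\ell^{-20\rho}$. If $\delta_s\ge\ell^4$, then whp every scalar linear $(\delta_s,\mathcal G)$-ICSIE over $\mathbb F$ has codelength greater than $(1-\varepsilon)\rho n$.

*Proof:* Implied constants depend only on $\varepsilon$ and $\mathbb F$. In Steps 1–4, fix a graph that has a linear code of length at most $(1-\varepsilon)\rho n$, and let $\mathcal C$ be the kernel of the encoder.

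For $U\subseteq Z[n]$, let $W_U$ be the space of vectors supported in $U$ and orthogonal to $\mathcal C(U)$. For $S\subseteq U$, the spaces $W_U(S)$ and $\mathcal C(U)|_S$ are orthogonal complements in $\mathbb F^S$. It follows that
$$\dim W_{U\setminus S}=\dim W_U-\dim W_U(S).\tag{5}$$

**Step 1: Finding a stable stage.** To *prune* $U$, repeatedly delete a nonempty $S\subseteq U$ with $\dim W_U(S)\ge\rho|S|$, by a fixed rule, until none remains. Let $U_0$ be the result of pruning $Z[n]$. For $0\le j<\ell^2$, draw $R_j$ from the distribution of Lemma 1 for $W_{U_j}$, and obtain $U_{j+1}$ by pruning $U_j\setminus R_j$.

Initially $\dim W_{Z[n]}\le(1-\varepsilon)\rho n$. By (5), all prunings together delete at most $(1-\varepsilon)n$ vertices. Lemma 1 then gives
$$\mathbb E|U_{\ell^2}|\ge\varepsilon n-2n/\ell.$$

Put $\mathcal C_j=\mathcal C(U_j)$ and $t_j=2\delta_s-j\ell^2\ge\ell^4$. A *repair set* for $i\in U_j$ at stage $j$ is a set $S$ with $i\in S\subseteq(\{i\}\cup\mathcal X_i)\cap U_j$ such that
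$$z\in\mathcal C_j,\ z_i\ne0\quad\Longrightarrow\quad{\rm wt}(z_{S\setminus\{i\}})>t_j.$$
Repair sets exist by (1). Pruning ensures that $W_{U_j}(\{i\})=0$, so some $z\in\mathcal C_j$ has $z_i\ne0$. Hence every repair set has more than $\ell^4$ elements.

Let $\varphi_j(i)$ be the minimum of $|S|+\dim\mathcal C_j|_S$ over the repair sets. It lies in $[1,2n]$. It is nonincreasing in $j$, because $S\cap U_{j+1}$ is again a repair set when $i\in U_{j+1}$. Call $i$ *stable* at stage $j$ if
$$i\in U_{j+1}\quad\text{and}\quad\varphi_{j+1}(i)\ge(1-1/\ell)\varphi_j(i).$$

A vertex of $U_{\ell^2}$ is unstable in at most $\ell\ln(2n)\le\ell^2/2$ stages. We can therefore fix $j$ and a value of $U_j$ for which the expected number of stable vertices is at least $\varepsilon n/3$. With probability at least $\varepsilon/6$ over $R=R_j$, at least $\varepsilon n/6$ vertices are then stable.

Write $W=W_{U_j}$. For each $i\in U_j$, fix a repair set $S_i$ attaining $\varphi_j(i)$, and put $s_i=|S_i|$.

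**Step 2: Approximating $W$.** Start from the zero space and process the vertices in increasing order of $s_i$. If adding $W(S_i)$ raises the dimension by more than $\ell$, add it and let $c_i$ be the increase. Otherwise, skip it and put $c_i=0$.

Let $m$ range over the powers of two in $[\ell^4/2,n]$. There are at most $\ell$ such values. Let $V_m\subseteq W$ be the space obtained after processing all $i$ with $s_i<2m$, and put $d_m=\sum_{s_i<2m}c_is_i$. These objects do not depend on $R$, and they satisfy
$$\dim W(S_i)-\dim V_m(S_i)\le\ell\quad\text{if }s_i<2m,\tag{6}$$
$$\sum_md_m/m\le4\sum_ic_i\le4\rho n.\tag{7}$$

**Step 3: A small list.** Let $\mathcal L(m,V_m,R)$ consist of the $V_m$-cyclic sets $T$ with $|T|\ge m/2$ that have a key $(I,J)$ in $Q=T\cup R$, with respect to $V_m$, satisfying
$$|I|+|J|+|T\cap R|\le30m/\ell.$$

For such a $T$, the set $Q$ is $W$-cyclic and $\xi^{|T|+|R|}\le\xi^{|Q|}$. Given $Q$, the triple $(I,J,T\cap R)$ determines both $T$ and $R$, and there are at most $(3n+1)^{30m/\ell}$ triples. Summing over $Q$ and dividing by the normalizing constant of the distribution of $R$ gives
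$$\mathbb E_R\sum_{T\in\mathcal L(m,V_m,R)}\xi^{|T|}\le(3n+1)^{30m/\ell}.$$
Since $\ell/n<\varepsilon/6$, Markov's inequality lets us fix $R$ so that at least $\varepsilon n/6$ vertices are stable and, for every $m$,
$$\sum_{T\in\mathcal L(m,V_m,R)}\xi^{|T|}\le n(3n+1)^{30m/\ell}\le e^{31\rho m}.\tag{8}$$

**Step 4: Stable vertices give members of the list.** Let $i$ be stable with $m\le s_i<2m$. Write $S=S_i$, $s=s_i$, $V=V_m$, and $T={\rm supp}\,V(S)$. We claim that $T\in\mathcal L(m,V,R)$.

Put $\mathcal C'=\mathcal C(U_j\setminus R)$ and $\gamma=\dim\mathcal C_j|_S-\dim\mathcal C'|_S\ge0$. Call $P\subseteq S\setminus\{i\}$ *dispensable* if $|P|\le\ell$ and $\mathcal C'|_P$ is orthogonal to $V(S)|_P$. We first show that every disjoint union $Y$ of dispensable sets, including $Y=\emptyset$, satisfies
$$|Y\cup(S\cap R)|+\gamma\le2s/\ell.\tag{9}$$

Take $z\in\mathcal C_{j+1}\subseteq\mathcal C'$ with $z_i\ne0$. Each part $P$ of $Y$ gives a linear form $w\mapsto\langle w_P,z_P\rangle$ on $W(S)$ that vanishes on $V(S)$. By (6), the sum of all these forms is a linear combination of at most $\ell$ of them.

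Rescale $z$ on those parts by the coefficients of this combination, and set it to zero on the other parts. The resulting vector on $S$ is still orthogonal to $W(S)$, so it lies in $\mathcal C_j|_S$. It therefore has more than $t_j$ nonzero entries outside $i$, and at most $\ell^2$ of them are in $Y$. Hence $z$ has more than $t_{j+1}$ nonzero entries in $S\setminus(Y\cup\{i\})$.

Thus $(S\setminus Y)\cap U_{j+1}$ is a repair set at stage $j+1$, and
$$\varphi_{j+1}(i)\le\varphi_j(i)-|Y\cup(S\cap R)|-\gamma.$$
Stability and $\varphi_j(i)\le2s$ now give (9).

The set $T$ is $V$-cyclic, with $V(T)=V(S)$. Every singleton in $S\setminus(T\cup\{i\})$ is dispensable, so (9) gives $|T|\ge s-1-2s/\ell\ge m/2$.

Let $Q=T\cup R$. Since $\mathcal C'$ vanishes on $R$, the space $V(Q)|_T$, padded with zeros on $S\setminus T$, is orthogonal to $\mathcal C'|_S$. Its dimension is therefore at most $\dim W(S)+\gamma$. By (6) and (9),
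$$\lambda(T)=\dim V(Q)|_T-\dim V(T)\le\gamma+\ell\le3s/\ell.$$

Apply Lemma 2. Because $Q\setminus T\subseteq R$, a replaceable set is dispensable unless it contains $i$ or has more than $\ell$ elements. By (9), $h\le1+s/\ell+2s/\ell\le4s/\ell$. The resulting key satisfies
$$|I|+|J|+|T\cap R|\le(9+4+2)s/\ell\le30m/\ell,$$
which proves the claim.

**Step 5: The union bound.** By (7), $\sum_m\big(d_m/(\rho m)+n/\ell\big)\le5n$. So for some $m$, the set $\mathcal I$ of stable vertices with $m\le s_i<2m$ has size
$$b\ge\frac{\varepsilon}{30}\Big(\frac{d_m}{\rho m}+\frac n\ell\Big).$$
Since $\rho m\ge\ell$, both $d_m$ and $n$ are at most $(30/\varepsilon)\rho bm$.

The space $V_m$ is spanned by blocks, each consisting of $c_i>\ell$ vectors supported on a set of size $s_i$. A block has a self-delimiting description of $O(s_i\ln n+c_is_i)=O(c_is_i)$ bits. The sets $R$ and $\mathcal I$ take $2n$ bits. For given $m$ and $b$, only $e^{O(\rho bm)}$ triples $(V_m,R,\mathcal I)$ can thus arise, over all graphs and all codes.

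Fix one such triple, which satisfies (8), and now let the graph be random. If the graph gives rise to this triple, then by Step 4 each $i\in\mathcal I$ has a member of $\mathcal L(m,V_m,R)$ inside $\{i\}\cup\mathcal X_i$. Arcs leaving different vertices are distinct, so this has probability at most
$$\Big(\sum_T\theta^{|T|-1}\Big)^b\le\Big(\sum_T\ell^{-19\rho|T|}\Big)^b\le\big(\ell^{-\rho m/2}e^{31\rho m}\big)^b.$$
The probability that a code of length at most $(1-\varepsilon)\rho n$ exists is therefore at most
$$\sum_{m,\;1\le b\le n}\exp\Big(-\rho bm\big(\tfrac12\ln\ell-O(1)\big)\Big)\le n^2e^{-\ell}=o(1).\qquad∎$$

*Proof of Theorem 1, part 2):* Split each packet into $L$ coordinates over $\mathbb F_{q_0}$, and give coordinate $(i,a)$ the side information $\mathcal X_i\times Z[L]$. By (1), a linear code of length $N$ becomes a valid scalar linear code of length $LN$ for this graph on $Ln$ vertices.

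Any $r$ arcs of the new graph require at least $r/(2L^2)$ specified edges of $\mathcal G$. Apply Theorem 5 with $Ln$ vertices and
$$\theta=p^{1/(2L^2)},\qquad\rho=\min\Big\{1,\frac{\ln(1/p)}{40L^2\ln\ell}\Big\}.$$
Here $\ln\ell=(2+o(1))\ln\ln n$, $\ln^9n\ge\ell^4$, and $\rho\ge1/\ln(Ln)$ for large $n$. Since $\varepsilon$ is arbitrary, the bound follows. ∎

## V. Limit of Error Tolerance for General Codes

We prove part 2) of Theorem 3. Represent the partitions by independent uniform permutations $\pi_1,\ldots,\pi_D$ whose cycles all have length $k$. For a vector $y$, define its $j$th *view* and its *star* at $i$ by
$$y^{(i,j)}=(y_i,y_{\pi_j(i)},\ldots,y_{\pi_j^{k-1}(i)}),\qquad y^{(i)}=(y^{(i,1)},\ldots,y^{(i,D)}).$$
For a distribution $\tau$ on stars with view marginals $\tau_j$, put
$$F(\tau)=H(\tau)-\Big(1-\frac1k\Big)\sum_jH(\tau_j).$$

**Lemma 3.** Fix $q,k,D$, and $\varepsilon>0$. Whp, for every nonempty $\mathcal C\subseteq\mathbb F_q^n$, there is a random vector $X$ with values in $\mathcal C$ such that
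$$\ln|\mathcal C|\le\sum_iF(\mu_i)+\varepsilon n,$$
where $\mu_i$ is the law of $X^{(i)}$.

*Proof:* First fix a finite alphabet $\Sigma$. We count the vectors $y\in\Sigma^n$ with empirical star distribution $\tau$. We may assume that each $\tau_j$ is invariant under cyclic shifts, since otherwise there are none. There are at most $e^{nH(\tau)}$ assignments of stars to vertices with this distribution.

An assignment can come from a vector only if, for every $i$ and $j$, the $j$th view at $\pi_j(i)$ is the cyclic shift of the $j$th view at $i$. To find the probability of this condition for one $j$, we may fix $\pi_j$ and rearrange the views uniformly. There are at least $n^{-O(1)}e^{nH(\tau_j)}$ rearrangements. A consistent one is determined by one view per cycle, and this sequence of views has probability $e^{-nH(\tau_j)/k}$ under $\tau_j^{\otimes n/k}$. So at most $e^{nH(\tau_j)/k}$ rearrangements are consistent.

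The expected number of vectors is thus at most $n^{O(1)}e^{nF(\tau)}$. There are polynomially many $\tau$. By Markov's inequality, whp, simultaneously for all $\tau$,
$$\#\{y:\ y\text{ has empirical star distribution }\tau\}\le e^{nF(\tau)+o(n)}.\tag{10}$$
Put $A=kD\ln q$, choose a constant $r$ with $e^A\ln(r+1)/r<\varepsilon/2$, and assume (10) for $\Sigma=\mathbb F_q^r$.

Given $\mathcal C$, choose a nonempty $\mathcal C'\subseteq\mathcal C$ that maximizes
$$\ln|\mathcal C'|-n^{-1/2}\sum_iH(X^{(i)}),$$
where $X$ is uniform on $\mathcal C'$. Then $\ln|\mathcal C'|\ge\ln|\mathcal C|-A\sqrt n$. Compare $\mathcal C'$ with its subsets on which one star $X^{(i')}$ is fixed, and average over the value of that star. This gives
$$\sum_iI(X^{(i)};X^{(i')})\le A\sqrt n\quad\text{for every }i'.$$

Regard $r$ independent copies of $X$ as one vector over $\Sigma$. It is uniform on a set of size $|\mathcal C'|^r$, and the average mutual information between two of its stars is $O(n^{-1/2})$. By the inequalities of Pinsker and Chebyshev, with probability at least $1/2$ its empirical star distribution is within $o(1)$ of
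$$\bar\tau=\frac1n\sum_i\mu_i^{\otimes r}.$$
This estimate is uniform in the graph and in $\mathcal C$. By (10) and the uniform continuity of $F$, we get $r\ln|\mathcal C'|\le nF(\bar\tau)+o(n)$.

Concavity gives $H(\bar\tau_j)\ge\frac rn\sum_iH(X^{(i,j)})$. For a uniform index $i$, the law of $r$ samples from $\mu_i$ does not depend on $i$ once their type is given. The samples therefore carry at most $e^A\ln(r+1)$ nats of information about $i$, so
$$H(\bar\tau)\le\frac rn\sum_iH(\mu_i)+e^A\ln(r+1).$$
Combining these inequalities proves the lemma. ∎

*Proof of Theorem 3, part 2):* For a code of length $N$, let $\mathcal C$ be a largest preimage of a codeword, so that $|\mathcal C|\ge q^{n-N}$. Take $X$ from Lemma 3. Let $O_{ij}$ be the view $X^{(i,j)}$ without its first entry, and put $O_i=(O_{ij})_j$ and $h_i=H(X_i)$. With
$$\Gamma_i=\sum_jH(O_{ij}\mid X_i)-H(O_i\mid X_i)\ge0,$$
the chain rule gives
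$$F(\mu_i)=h_i-\Gamma_i+\sum_j\Big[\frac1kH(X^{(i,j)})-h_i\Big].$$

Over a cycle $K$ of $\pi_j$, the brackets sum to $H(X_K)-\sum_{i\in K}h_i$. This is at most $-I(X_i;O_{ij})$ for each $i\in K$, and hence at most the average of these $k$ numbers. Therefore
$$\sum_iF(\mu_i)\le\sum_i\Big(h_i-\frac{\Lambda_i}k\Big),\qquad\Lambda_i=\Gamma_i+\sum_jI(X_i;O_{ij}).\tag{11}$$

Let $\nu_i$ be the product over $j$ of the laws of $O_{ij}$. For each value $a$ of positive probability, let $\mathcal A_a$ be the support of $O_i$ given $X_i=a$. Then
$$\Lambda_i=\sum_a\Pr[X_i=a]\,{\rm KL}\big(P_{O_i\mid X_i=a}\,\big\|\,\nu_i\big)\ge\sum_a\Pr[X_i=a]\ln\frac1{\nu_i(\mathcal A_a)}.$$

By (1), points of $\mathcal A_a$ and $\mathcal A_{a'}$ differ in more than $2\delta_s/k$ of their $D$ components when $a\ne a'$. Apply the bounded differences inequality [20] to the Hamming distance from $\mathcal A_a$. It bounds the probability of a deviation $t$ from the mean, on either side, by $e^{-2t^2/D}$. Consequently,
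$$\nu_i(\mathcal A_a)\,\nu_i(\mathcal A_{a'})\le e^{-4\delta_s^2/(k^2D)}.$$

Put $\eta=2\delta_s^2/(k^3D)$. There is thus a symbol $a_0$ such that $\nu_i(\mathcal A_a)\le e^{-k\eta}$ for all $a\ne a_0$. With $w=\Pr[X_i\ne a_0]$, we have $\Lambda_i\ge wk\eta$ and $h_i\le w\ln(eq/w)$. Hence
$$h_i-\frac{\Lambda_i}k\le w\Big(\ln\frac{eq}w-\eta\Big)\le qe^{-\eta}.$$
Lemma 3 and (11) give $(n-N)\ln q\le(qe^{-\eta}+\varepsilon)n$. Since $1/\ln q<2$, a sufficiently small $\varepsilon$ completes the proof. ∎

## VI. Conclusions

Over a fixed alphabet, with $\ln^9n\le\delta_s\le n^{1/2-\alpha}$, linear index codes are suboptimal by an unbounded factor on almost every undirected side information graph. In the sparser range of Remark 1, they save a vanishing fraction of the transmissions, while nonlinear codes save almost all of them. The square-root error tolerance of the construction is optimal in the bounded-degree model of Theorem 3, up to a factor depending on the clique size.

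The codes are shown to exist, but no efficient encoder is given. The linear lower bound does not cover packet lengths that grow with $n$. For $G(n,1/2)$, we have not determined whether linear codes need length $\Omega(n)$ in the above range of $\delta_s$, or whether fixed-alphabet codes of length $o(n)$ can tolerate $n^{1/2+\alpha}$ errors.
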